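\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ct}{^{\mathsf{H}}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\PB}{\mathbf{SS}}
\newcommand{\SG}{\mathbf{SS}_{\cG}}
\newcommand{\PG}{\mathbf{PSS}_{\cG}}
\newcommand{\KG}{\mathbf{K}_{\cG}}
\newcommand{\DG}{\mathbf{D}_{\cG}}
\newcommand{\ab}{[\alpha,\beta]}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}

\title{Phase-Bounded Completion and Decomposition\\ via a Dominated Vertex}
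\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Ringh, and Qiu proved that completion and decomposition in a phase-bounded cone are governed by the cliques of the pattern exactly when the pattern is chordal. They reduce this to the classical theorems on positive semidefinite matrices, whose standard proofs rest on elimination orderings or clique separators. This paper gives a short proof of the whole theorem, the positive semidefinite case included, that needs neither. Chordality is used once, to see that the end of a longest induced path is dominated by its neighbor. Applying the induction hypothesis without one of these two vertices, and then without the other, gives the completion theorem. The opposite order gives the decomposition theorem. The matrix step in both is the Cauchy--Schwarz inequality, and no conic duality, generalized inverse, or limit is required.
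\end{abstract}

\noindent\textbf{Key words.} matrix phases, completion, decomposition, chordal graph, dominated vertex

\smallskip
\noindent\textbf{MSC codes.} 15A60, 15A83, 05C50

\section{Introduction}

Fix a cone of square matrices and a graph $\cG$ on their index set. Two local-to-global questions arise. In the \emph{completion} problem, entries are prescribed on the edges of $\cG$, every fully prescribed principal submatrix has the property that defines the cone, and one looks for a member of the cone with those entries. In the \emph{decomposition} problem, a member of the cone vanishes off the edges of $\cG$, and one tries to write it as a sum of members that each live on a single clique. For several important cones, both problems are always solvable precisely when $\cG$ is chordal. Our subject is how little one needs to know about chordal graphs in order to prove this.

\subsection{Earlier proofs in the PSD cone}\label{subsec:earlier}

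For positive semidefinite (PSD) matrices, the completion theorem is due to Grone, Johnson, S\'a, and Wolkowicz \cite{GJSW}, following work of Dym and Gohberg on band matrices \cite{DG}. Their proof fills in one entry at a time along a chain of chordal graphs. The decomposition theorem goes back to Griewank and Toint \cite{GT}, to Agler, Helton, McCullough, and Rodman \cite{AHMR}, and to Paulsen, Power, and Smith \cite{PPS}.

The shortest proofs known to us follow one of two routes. The first performs Gaussian elimination along a perfect elimination ordering, as in the elementary argument of Kakimura \cite{Kak}. This yields decomposition, and completion follows by conic duality. The second cuts the graph along a separating clique and joins solutions on the two sides, by means of a generalized inverse of the common block or an isometry between Gram representations; see \cite{Lau,Smi,Dre}. Both routes start from the structure theory of Dirac \cite{Dir}: minimal separators of a chordal graph are cliques, and some vertex is \emph{simplicial}, meaning that its neighbors form a clique. Recent work on related completion problems likewise proceeds through clique trees and clique sums \cite{PV,ST}. Fuller accounts are given in \cite{BW,VA}.

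\subsection{The problem in phase-bounded cones}

For $0<\beta-\alpha<\pi$, let $\PB\ab$ be the cone of complex matrices with phases in $\ab$. Wang, Chen, Khong, and Qiu treated phase-bounded completion and decomposition for banded patterns \cite[Secs.~9 and 10]{WCKQ}. The main theorem of Zhang, Ringh, and Qiu \cite[Thm.~4.5]{ZRQ} says that each of the following holds if and only if $\cG$ is chordal:
\begin{enumerate}
\item every matrix in $\PB\ab$ that vanishes off $\cG$ is a sum of rank-one matrices of the same kind;
\item every partial matrix with pattern $\cG$ whose specified principal submatrices lie in $\PB\ab$ has a completion in $\PB\ab$.
\end{enumerate}
Their proof changes variables to obtain two PSD problems and then quotes \cite{AHMR,PPS}. The change of variables is elementary, and we keep it. The difficulty lies in the quoted theorems, and it is their proof that we replace.

Our observation is that both theorems follow by induction from a single pair of vertices $u\neq v$ such that every clique through $v$ remains a clique when $u$ is added. The first two vertices of a longest induced path form such a pair. For completion we use the induction hypothesis on $\cG-v$ and then on $\cG-u$. For decomposition we use it on $\cG-u$ and then on $\cG-v$. Dirac's theorems thus drop out, and the matrix step only ever involves one row and column.

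The separate ingredients are known. Connected chordal graphs are dismantlable in the sense of Nowakowski and Winkler \cite{NW}, so they contain such a pair; see \cite[Sec.~1]{Ada}. Extending an induced path is a standard device in graph theory. Pivoting a partial matrix at a vertex adjacent to all others appears, for example, in \cite[Thm.~7.1]{Shu}. What is new, to our knowledge, is the induction that combines them.

\subsection{Outline}

Section~\ref{sec:prelim} proves one lemma on graphs and one on PSD matrices. Section~\ref{sec:phases} recalls phases and the change of variables. The theorem is stated and proved in Section~\ref{sec:main}, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:dual} derives the accompanying duality relations of \cite{ZRQ}, which the proof does not use.

\section{Preliminaries}\label{sec:prelim}

\subsection{Nomenclature}

We write $A\ct$ for the conjugate transpose, $\mathbb{H}^n$ for the Hermitian $n$-by-$n$ matrices, and $H\succeq0$ when $H$ is PSD. The principal submatrix of $A$ on an index set $\cK$ is $A[\cK]$. The standard basis vectors are $e_1,\dots,e_n$, the support of a vector is $\supp y=\{i\mid y_i\neq0\}$, and $\ii$ is the imaginary unit.

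\subsection{Chordal graphs}

A graph $\cG=(\cV,\cE)$ is undirected and has a loop at each of its $n$ vertices, which index the rows and columns of our matrices. A matrix has \emph{sparsity pattern} $\cG$ if it vanishes off $\cE$. A \emph{clique} is a possibly empty set of pairwise adjacent vertices. The graph is \emph{chordal} if it has no chordless cycle of length at least four. This property passes to the graph $\cG-v$ obtained by deleting a vertex $v$.

Let $N[v]$ consist of $v$ and its neighbors. We say that $u$ \emph{dominates} $v$ if $u\neq v$ and $N[v]\subseteq N[u]$. A clique through $v$ lies in $N[v]$, so in this case
\begin{equation}\label{eq:dom}
\cK \text{ is a clique and } v\in\cK \quad\Longrightarrow\quad \cK\cup\{u\}\text{ is a clique}.
\end{equation}

\begin{lemma}[Dominated vertex]\label{lem:dom}
If a chordal graph has an edge other than a loop, then one of its vertices dominates another.
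\end{lemma}

\begin{proof}
Take a longest induced path $v_1,\dots,v_k$, so that $k\geq2$. Suppose that $w\in N[v_1]\setminus N[v_2]$. Then $w$ is off the path. The longer path $w,v_1,\dots,v_k$ is not induced, so $w$ is adjacent to some $v_j$ with $j\geq3$. For the least such $j$, the cycle $w,v_1,\dots,v_j,w$ is chordless and has length at least four, a contradiction. Hence $v_2$ dominates $v_1$.
\end{proof}

\subsection{Removing and restoring one row}

The next lemma is standard. Its first part is one step of the Cholesky factorization, and its second is a special case of Douglas's factorization lemma \cite{Dou}.

\begin{lemma}\label{lem:row}
Let $H=\left[\begin{smallmatrix}a&b\ct\\ b&B\end{smallmatrix}\right]\succeq0$, where $a$ is a scalar.
\begin{enumerate}
\item Put $h=He_1/\sqrt a$, or $h=0$ if $a=0$. Then $H-hh\ct$ is PSD, and its first row and column vanish.
\item If $B=\sum_k x_kx_k\ct$, then there are scalars $t_k$ and $c\geq0$ such that
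\[
H=c\,e_1e_1\ct+\sum_k\begin{bmatrix}t_k\\x_k\end{bmatrix}\begin{bmatrix}t_k\\x_k\end{bmatrix}\ct .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality for the form $H$ gives
\begin{equation}\label{eq:cs}
|b\ct y|^2\leq a\,y\ct By\qquad\text{for all }y.
\end{equation}
Thus $b=0$ if $a=0$, and $B-bb\ct/a\succeq0$ otherwise. This is statement 1. For statement 2, let $F$ have the columns $x_k$, so that $y\ct By=\|F\ct y\|^2$. By \eqref{eq:cs}, $F\ct y\mapsto b\ct y$ is a well-defined linear functional of norm at most $\sqrt a$ on the range of $F\ct$. Hence $b\ct=tF\ct$ for a row vector $t=(t_k)$ with $\|t\|^2\leq a$. Take $c=a-\|t\|^2$.
\end{proof}

\section{From phase-bounded cones to the PSD cone}\label{sec:phases}

From now on $0<\beta-\alpha<\pi$, and $\Sigma=\{pe^{\ii\alpha}+qe^{\ii\beta}\mid p,q\geq0\}$ is the closed sector between the angles $\alpha$ and $\beta$.

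We first unpack the definition of phases in \cite[Sec.~3]{ZRQ}. A matrix $C$ is \emph{semisectorial} if $0$ is not an interior point of $\{x\ct Cx\mid\|x\|=1\}$. Such a matrix has a canonical form under the congruences $C\mapsto TCT\ct$ with $T$ invertible \cite{FJ}. The form is a direct sum of a zero matrix, scalars $e^{\ii\phi}$, and blocks $e^{\ii\gamma}\left[\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right]$. The \emph{phases} of $C$ are the angles $\phi$ and $\gamma\pm\pi/2$ that occur, modulo $2\pi$. The cone $\PB\ab$ consists of the semisectorial matrices whose phases can all be taken in $\ab$. In particular, its rank-one members are the matrices $e^{\ii\phi}yy\ct$ with $\phi\in\ab$ and $y\neq0$. Equivalently,
\begin{equation}\label{eq:sector}
\PB\ab=\{C\mid x\ct Cx\in\Sigma\text{ for all }x\}.
\end{equation}
Indeed, the condition on the right forces $C$ to be semisectorial, is invariant under congruence, and can be tested block by block. The two sides agree on scalars. Both exclude the $2$-by-$2$ block, whose phases differ by $\pi$ and whose quadratic form $e^{\ii\gamma}\bigl(|x_1+x_2|^2+2\ii\operatorname{Im}(\bar x_1x_2)\bigr)$ covers an open half-plane.

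The following change of variables is that of \cite[Lem.~3.3]{ZRQ}, written in the inverse direction.

\begin{lemma}\label{lem:parts}
Every $C\in\mathbb{C}^{n\times n}$ has a unique representation
\begin{equation}\label{eq:parts}
C=e^{\ii\alpha}P+e^{\ii\beta}Q,\qquad P,Q\in\mathbb{H}^n.
\end{equation}
Moreover, $C_{ij}=C_{ji}=0$ if and only if $P_{ij}=Q_{ij}=0$, and $C\in\PB\ab$ if and only if $P,Q\succeq0$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:parts} is equivalent to the system
\[
\tfrac12(C+C\ct)=P\cos\alpha+Q\cos\beta,\qquad
\tfrac1{2\ii}(C-C\ct)=P\sin\alpha+Q\sin\beta .
\]
It has real coefficients and determinant $\sin(\beta-\alpha)\neq0$, and it is solved entry by entry. This gives the first two claims. The third follows from \eqref{eq:sector}, since $x\ct Px$ and $x\ct Qx$ are the coordinates of $x\ct Cx$ in the real basis $e^{\ii\alpha},e^{\ii\beta}$ of $\mathbb{C}$.
\end{proof}

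\section{Completability, decomposability, and chordality}\label{sec:main}

In the notation of \cite{ZRQ}, the sparse, decomposable, partially phase-bounded, and completable cones are the following subsets of $\mathbb{C}^{n\times n}$:\footnote{The empty sum is allowed, so that $0\in\DG\ab$. In \cite{ZRQ} the theorem is stated for the images of these sets under the bijection $C\mapsto\bigl(\frac12(C+C\ct),\frac1{2\ii}(C-C\ct)\bigr)$, which does not affect equalities between them.}
\begin{align*}
\SG\ab&=\{C\in\PB\ab\mid C\text{ has sparsity pattern }\cG\},\\
\DG\ab&=\{\text{finite sums of rank-one members of }\SG\ab\},\\
\PG\ab&=\{C\mid C[\cK]\in\PB\ab\text{ for every clique }\cK\},\\
\KG\ab&=\{C\mid C\text{ agrees on }\cE\text{ with a member of }\PB\ab\}.
\end{align*}
Let $\SG[0]$, $\DG[0]$, $\PG[0]$, and $\KG[0]$ be the subsets of $\mathbb{H}^n$ defined in the same way from the PSD cone. The matrix $yy\ct$ has sparsity pattern $\cG$ exactly when $\supp y$ is a clique, so $\DG[0]$ consists of the sums $\sum_k y_ky_k\ct$ in which every $\supp y_k$ is a clique. The inclusions $\DG[0]\subseteq\SG[0]$ and $\KG[0]\subseteq\PG[0]$ are immediate.

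For each $\mathbf{X}\in\{\mathbf{SS},\mathbf{D},\mathbf{PSS},\mathbf{K}\}$ we have
\begin{equation}\label{eq:split}
\mathbf{X}_{\cG}\ab=e^{\ii\alpha}\,\mathbf{X}_{\cG}[0]+e^{\ii\beta}\,\mathbf{X}_{\cG}[0].
\end{equation}
For $\mathbf{SS}$, $\mathbf{PSS}$, and $\mathbf{K}$, this is Lemma~\ref{lem:parts} applied to $C$, to its submatrices $C[\cK]$, and to a completion and its difference from $C$. For $\mathbf{D}$, both sides consist of the sums of matrices $\sigma yy\ct$ with $\sigma\in\Sigma$ and $\supp y$ a clique.

A chordless cycle obstructs completion and decomposition at the same time. The matrix $X$ below is a counterexample of the usual kind (compare \cite{GJSW} and \cite[Ex.~4.4]{ZRQ}), and $A$ is the weighted Laplacian known in rigidity theory as the stress matrix of a taut cycle.

\begin{example}\label{ex:cycle}
Suppose that the vertices $1,\dots,m$, with $m\geq4$, form a chordless cycle in this order. Put $z=e_1+\dots+e_m$ and define $A,X\in\mathbb{H}^n$ by
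\[
x\ct Ax=(m-1)\sum_{i=1}^{m-1}|x_i-x_{i+1}|^2-|x_1-x_m|^2,
\qquad X=zz\ct-e_1e_m\ct-e_me_1\ct .
\]
Then $A\in\SG[0]$ by the Cauchy--Schwarz inequality. A clique $\cK$ contains at most two vertices of the cycle, so the nonzero part of $X[\cK]$, if any, is $[1]$, $\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]$, or $\left[\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right]$. Hence $X\in\PG[0]$. Since $z\ct Az=0$ and $A_{1m}=1$,
\[
\Tr(AX)=-2.
\]
A decomposition $A=\sum_k y_ky_k\ct$ with clique supports would give $\Tr(AX)=\sum_k y_k\ct Xy_k\geq0$. A PSD matrix $Y$ agreeing with $X$ on $\cE$ would give $\Tr(AX)=\Tr(AY)\geq0$. Therefore $A\notin\DG[0]$ and $X\notin\KG[0]$.
\end{example}

We now come to the theorem of Zhang, Ringh, and Qiu.

\begin{theorem}\label{thm:main}
Let $0<\beta-\alpha<\pi$. For every graph $\cG$, the following are equivalent:
\begin{enumerate}
\item $\cG$ is chordal.
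\item $\DG\ab=\SG\ab$.
\item $\KG\ab=\PG\ab$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:split} and the uniqueness in \eqref{eq:parts}, statements 2 and 3 are equivalent, respectively, to
\[
\SG[0]\subseteq\DG[0]\qquad\text{and}\qquad\PG[0]\subseteq\KG[0].
\]
If $\cG$ is not chordal, both inclusions fail by Example~\ref{ex:cycle}. For chordal $\cG$ we prove them by induction on the number of vertices. If all edges are loops, then $\sum_iH_{ii}e_ie_i\ct$ is the required decomposition or completion of a given matrix $H$. Otherwise, by Lemma~\ref{lem:dom}, some vertex $u$ dominates a vertex $v$.

\medskip
\noindent\emph{Completion: first $\cG-v$, then $\cG-u$.}
Let $H\in\PG[0]$. By the induction hypothesis for $\cG-v$, we may change entries off $\cE$ so that $H[\cV\setminus\{v\}]\succeq0$. Then
\[
H[\cK\cup\{u\}]\succeq0\qquad\text{for every clique }\cK,
\]
because $\cK\cup\{u\}$ either avoids $v$ or is a clique by \eqref{eq:dom}. Put $h=He_u/\sqrt{H_{uu}}$, or $h=0$ if $H_{uu}=0$. Apply Lemma~\ref{lem:row}(1) to each of these submatrices, with $u$ listed first. It shows that $H-hh\ct$ is PSD on every clique and, since singletons are cliques, that its row and column $u$ vanish. By the induction hypothesis for $\cG-u$, this matrix agrees on $\cE$ with some $Y\succeq0$ whose row and column $u$ vanish. So $H$ agrees on $\cE$ with $Y+hh\ct\succeq0$.

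\medskip
\noindent\emph{Decomposition: first $\cG-u$, then $\cG-v$.}
Let $H\in\SG[0]$. Decompose $H[\cV\setminus\{u\}]$ by the induction hypothesis for $\cG-u$, and restore row and column $u$ by Lemma~\ref{lem:row}(2). Counting $\sqrt c\,e_u$ as one of the vectors, we obtain
\[
H=\sum_k y_ky_k\ct,\qquad\text{where every }(\supp y_k)\setminus\{u\}\text{ is a clique}.
\]
If $v\in\supp y_k$, then $\supp y_k$ is a clique by \eqref{eq:dom}. The sum $H_1$ of these terms therefore lies in $\DG[0]$. The sum $H-H_1$ of the other terms is PSD, and its row and column $v$ vanish. It has sparsity pattern $\cG$ because $H$ and $H_1$ do. By the induction hypothesis for $\cG-v$, it lies in $\DG[0]$, and hence so does $H$.
\end{proof}

In terms of the original problems, the theorem gives the following statement, which is \cite[Cor.~4.6]{ZRQ}.

\begin{corollary}
Let $\cG$ be chordal and $0<\beta-\alpha<\pi$.
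\begin{enumerate}
\item Entries prescribed on $\cE$ extend to a member of $\PB\ab$ exactly when every fully prescribed principal submatrix belongs to $\PB\ab$.
\item A matrix with sparsity pattern $\cG$ belongs to $\PB\ab$ exactly when it can be written as $\sum_k e^{\ii\phi_k}y_ky_k\ct$, where $\phi_k\in\ab$ and every $\supp y_k$ is a clique.
\end{enumerate}
\end{corollary}

\begin{remark}
The vertex $v$ in the proof need not be simplicial. On $\{1,\dots,6\}$, join $i$ and $j$ when $|i-j|\leq2$. This graph is chordal, and $2,3,5,6$ is a longest induced path. Vertex $2$ is dominated by $3$, although its neighbors $1$ and $4$ are not adjacent. Thus Lemma~\ref{lem:dom} delivers less than Dirac's theorem does, and the induction needs no more.
\end{remark}

\begin{remark}
The saving over the two routes of Section~\ref{subsec:earlier} is as follows. The elimination route also pivots as in Lemma~\ref{lem:row}(1), but it must first produce a simplicial vertex. That takes an induction of its own, usually on separators with a strengthened hypothesis, or the analysis of a graph search. Passing to completion by duality then requires closedness of the completable cone and a separation theorem. The clique-sum route must construct a separator, prove that it is a clique, and split or join matrices across a block that may be singular. Here the graph theory is the single extremal choice in Lemma~\ref{lem:dom}, and the only pivot is a scalar.
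\end{remark}

\section{Conclusion}\label{sec:concl}

One dominated vertex and the Cauchy--Schwarz inequality suffice for chordal completion and decomposition, in the PSD cone and hence in every phase-bounded cone with $0<\beta-\alpha<\pi$. The PSD part of the proof applies unchanged to real symmetric matrices. Since each step calls the induction hypothesis twice, the argument is not an efficient algorithm, and elimination orderings remain the appropriate tool for computation \cite{VA}. It would be interesting to know which other chordal completion theorems admit a proof by domination alone.

\appendix
\section{Duality of the four cones}\label{app:dual}

For completeness we derive the relations of \cite[Thm.~4.3]{ZRQ}, using the standard PSD argument (see \cite[Sec.~1.2]{BW}). In the coordinates \eqref{eq:parts}, give $\mathbb{C}^{n\times n}$ the real inner product $\langle C,C'\rangle=\Tr(PP')+\Tr(QQ')$. This is the inner product of \cite{ZRQ} divided by $\sin^2(\beta-\alpha)$. The dual of a cone $S$ is $S^\circ=\{C\mid\langle C,C'\rangle\geq0\text{ for all }C'\in S\}$.

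\begin{proposition}
For every graph $\cG$, the sets
\[
\DG\ab\subseteq\SG\ab\subseteq\KG\ab\subseteq\PG\ab
\]
are closed convex cones. The two inner cones are dual to each other, and so are the two outer cones.
\end{proposition}

\begin{proof}
By \eqref{eq:split}, each set is an orthogonal product of two copies of its PSD counterpart, so it suffices to treat the latter. Convexity, the inclusions, and closedness of $\SG[0]$ and $\PG[0]$ are clear. A PSD completion of $H$ has trace $\Tr H$. A member $H$ of $\DG[0]$ is a sum of PSD matrices, one supported on each clique, and each has trace at most $\Tr H$. Along a convergent sequence of matrices $H$, the completions or summands therefore have convergent subsequences. Hence $\KG[0]$ and $\DG[0]$ are closed.

The identity $\Tr(Xyy\ct)=y\ct Xy$ gives $\DG[0]^\circ=\PG[0]$. The cone $\KG[0]$ is the sum of the self-dual PSD cone and the space of Hermitian matrices vanishing on $\cE$, so $\KG[0]^\circ=\SG[0]$. The bipolar theorem gives the two reverse relations.
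\end{proof}

The cones $\DG\ab$ and $\SG\ab$ are pointed, as subcones of $\PB\ab$. The largest subspace in each of the other two consists of the matrices vanishing on $\cE$, since $\pm C[\cK]\in\PB\ab$ forces $C[\cK]=0$. The pointedness asserted for these two in \cite{ZRQ} must therefore be read modulo the unspecified entries.

\end{document}
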